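\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Universal Attractors of a Distributed SCAD Neurodynamic Network on Strongly Convex Least-Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what the neurodynamic network of Li, Guo, and Meng for distributed least squares with the smoothly clipped absolute deviation (SCAD) penalty can do when it fails to settle. The graph and all six hyperparameters are fixed, and only the data vary. Every smooth flow on a closed manifold is shown to appear, to any $C^r$ accuracy, as the slow envelope of an oscillation on an attractor of the network. This happens with as few as two agents, noiseless measurements, and a strongly convex objective. The attractor survives perturbations of the data, and its basin can contain any prescribed box of initial states. On vertex-transitive graphs an explicit size of the data suffices. Under a connectivity condition and for large damping, this size is optimal up to an additive constant. Finally, on long rings a single instance can make every point of a compact hyperparameter domain pass the stability test of the outer search while none of the inner runs converges.
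\end{abstract}

\section{Introduction}
\label{sec:intro}

Continuous-time networks are a standard tool for minimizing a sum of costs held by different agents. Each agent descends its own cost, while proportional and integral feedback removes its disagreement with its neighbors~\cite{wang2010,kia2015}. For nonconvex local costs, sufficient conditions for convergence are available for momentum-based networks~\cite{xia2025} and for primal--dual flows~\cite{li2026diss}.

Li, Guo, and Meng~\cite{source} recently applied this approach to the SCAD penalty~\cite{fan2001}. They mollify the penalty so that it remains exactly quadratic or constant away from its transition points, and they run a three-layer network at each agent. An outer particle swarm optimization (PSO) layer tunes six hyperparameters. It discards the particles that fail a stability test and scores the others by the terminal state of the network. Their convergence analysis, however, is local. This raises a question about the particles that are kept: \emph{which long-term behaviors can the data force on the network, and can tuning avoid them?}

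Existing negative results say little about this. Decentralized methods can diverge when the local gradients are not Lipschitz~\cite{hong2022}, and oscillations of nonconvex primal--dual iterations have been observed numerically~\cite{zhang2020}. Outside optimization, diffusive coupling can make stable cells oscillate~\cite{smale1976} or become chaotic~\cite{nijholt2023}, but the coupling matrix is then chosen for that purpose. Prescribed vector fields have been realized on invariant manifolds of parabolic equations and of networks~\cite{polacik1991,vakulenko2000,vakulenko2011}. For learning algorithms, the closest result is that replicator dynamics in matrix games approximate arbitrary flows~\cite{andrade2021}.

These network and game constructions have nonsymmetric interaction matrices at their disposal. Here the coupling and the nonlinearity are fixed by the algorithm, and the only free matrices are the symmetric Gram matrices of the agents. Moreover, each isolated agent dissipates an energy, and we require the total objective to be strongly convex. We know of no earlier realization theorem for a distributed optimization flow. The contributions of this paper are the following.

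\begin{enumerate}
\item The network of~\cite{source} is proved to be universal on every connected graph with at least two agents (Theorem~\ref{thm:main}). Unlike in~\cite{smale1976,nijholt2023}, the coupling is given in advance. The realized dynamics attract every initial state with entries below a prescribed bound, and they persist on an open set of data. In particular, attractors with arbitrarily many positive Lyapunov exponents occur.

\item A mechanism is identified by which symmetric data produce arbitrary nongradient motion. Weak couplings to SCAD coordinates drive the complex amplitude $z$ of an oscillation by a Wirtinger gradient $\partial_z\Phi$ of a \emph{complex} potential. Such a gradient can be prescribed freely along a real submanifold. The size of the data needed for this is computed on vertex-transitive graphs, and Proposition~\ref{prop:sharp} gives conditions under which it cannot be reduced to leading order.

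\item The outer search is shown to be unable to repair the inner network (Theorem~\ref{thm:outer}). On a long ring, one instance makes all particles in a given compact domain pass the stability test and fail to converge.
\end{enumerate}

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:blocks} constructs the building blocks. The main theorem is proved in Section~\ref{sec:attractor} and applied to the outer search in Section~\ref{sec:outer}. Section~\ref{sec:example} evaluates the thresholds, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Description and Preliminaries}
\label{sec:problem}

For $\lambda>0$ and $a>2$, the SCAD derivative $p_\lambda'$ is the odd function equal to $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. As in~\cite{source}, let $q=\rho_\varepsilon*p_\lambda'$, where $\rho_\varepsilon$ is the probability density on $(-\varepsilon,\varepsilon)$ proportional to $\exp(\varepsilon^2/(t^2-\varepsilon^2))$. Put $P(\mb x)=\sum_j\int_0^{x_j}q$. Agent $i\in\{1,\dots,N\}$ holds
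\[
f_i(\mb x_i)=\tfrac12\|\mb A_i\mb x_i-\mb b_i\|^2+\tfrac1N P(\mb x_i),\qquad \mb x_i\in\mathbb R^n,
\]
and the objective is $F=\sum_i f_i$. With stacked variables and the Laplacian $\mb L$ of an undirected graph $\mathcal G$, the network of~\cite{source} is
\begin{equation}\label{eq:source}
\left\{
\begin{aligned}
\epsilon_1\dot{\mb m}&=-\eta\mb m-\nabla f(\mb x)-\mb L(\bm\omega+\mb x),\\
\epsilon_2\dot{\mb x}&=\mb m,\\
\epsilon_1\dot{\bm\omega}&=\mb L(\mb m+\mb x),
\end{aligned}\right.
\end{equation}
where $f(\mb x)=\sum_if_i(\mb x_i)$. Its positive hyperparameters are $\bm\Theta=(\epsilon_1,\epsilon_2,\eta,\lambda,a,\varepsilon)$. We assume throughout that
\begin{itemize}
\item[] \textbf{(C1)} $\mathcal G$ is connected and $N\ge2$;
\item[] \textbf{(C2)} $2\varepsilon<(a-1)\lambda$;
\item[] \textbf{(C3)} $\delta:=\epsilon_1/\epsilon_2\le\eta$.
\end{itemize}
Let $\lambda_2$ be the smallest positive eigenvalue of $\mb L$, and set
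\[
\kappa=\frac1{N(a-1)},\qquad \mb C=\frac{\mb L^2}{\delta},\qquad c=\frac{\lambda_2^2}{\delta}.
\]
The function $q$ is smooth and bounded, with $-N\kappa\le q'\le l_\varepsilon:=2\lambda\rho_\varepsilon(0)$. Two exact properties will matter. First, $q'=-N\kappa$ on the \emph{concave interval} $(\lambda+\varepsilon,a\lambda-\varepsilon)$. Second, $q$ vanishes on $[\tau_0,\infty)$, where $\tau_0=a\lambda+\varepsilon$, and is positive just to the left of $\tau_0$.

Measure time in units of $\epsilon_2$ and put $\mb y=\mb L\bm\omega-\mb C\mb x$. Apart from the conserved quantity $\sum_i\bm\omega_i$, system~\eqref{eq:source} is equivalent to
\begin{equation}\label{eq:net}
\begin{gathered}
\delta\ddot{\mb x}+\eta\dot{\mb x}+(\mb L+\mb C)\mb x+\mb y+\nabla f(\mb x)=\bm\phi,\\
\dot{\mb y}=\mb C\mb x,\qquad \textstyle\sum_i\mb y_i=\mb 0,
\end{gathered}
\end{equation}
with $\bm\phi=\mb 0$. The \emph{force} $\bm\phi$ is used only in proofs. Equilibria of~\eqref{eq:net} correspond bijectively to critical points of $F$.

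Let $\mb Q_i=\mb A_i^\T\mb A_i$ and $l_1=\max_i\|\mb Q_i\|$. An instance is \emph{admissible} if
\[
\mb Q_i\succ0\ \text{ for all } i,\qquad \tfrac1N\textstyle\sum_i\mb Q_i\succ\kappa\mb I .
\]
Then $F$ is strongly convex on $\mathbb R^n$, with minimizer $\mb x^*$, and~\eqref{eq:net} has exactly one equilibrium. We specify instances by $\mb Q_i$ and $\mb x^*$. Any such choice comes from the noiseless data
\begin{equation}\label{eq:data}
\begin{gathered}
\mb A_i=\mb Q_i^{1/2},\qquad \mb b_i=\mb A_i\mb x_0,\\
\mb x_0=\mb x^*+\bigl(\textstyle\sum_i\mb Q_i\bigr)^{-1}\nabla P(\mb x^*).
\end{gathered}
\end{equation}

Fix an integer $r\ge1$. Let $\mathcal N$ be a compact $C^r$ submanifold without boundary that is invariant under a $C^r$ flow, or under the iterates of a $C^r$ diffeomorphism, denoted by $\varphi_t$. We call $\mathcal N$ \emph{normally attracting} if there are rates $\nu_\perp>r\nu_\parallel\ge0$ with two properties. The derivative $D\varphi_t$ has norm $O(e^{\nu_\parallel|t|})$ on $T\mathcal N$ for all $t$, and the map it induces on the quotient by $T\mathcal N$ has norm $O(e^{-\nu_\perp t})$ for $t\ge0$. We use the following classical theorem.

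\begin{lemma}[{\cite{fenichel1971}, \cite[Thm.~4.1]{hps1977}}]\label{lem:persist}
A normally attracting manifold $\mathcal N$ is exponentially stable and has a neighborhood $\mathcal U$ with the following property. For every vector field (or diffeomorphism) sufficiently $C^r$-close to the given one near $\mathcal N$, the maximal invariant subset of $\mathcal U$ is a normally attracting manifold, and it attracts $\mathcal U$. As the perturbation tends to zero, this manifold tends to $\mathcal N$ in $C^r$, and its rates can be taken to tend to those of $\mathcal N$.
\end{lemma}

We also use a \emph{nesting rule}. Suppose that $\mathcal N$ is normally attracting inside an invariant manifold $\mathcal W$, and that the directions transverse to $\mathcal W$ contract along $\mathcal N$ at a rate above $r\nu_\parallel$. Then $\mathcal N$ is normally attracting in the whole space, because its normal variational equation is block triangular.

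Let $X$ be a smooth vector field on a closed manifold $M$. By Whitney's theorem we may assume that
\[
M\subset\{\xi\in\mathbb R^d:\|\xi\|=1,\ \xi_1>1/2\}.
\]
Let $\mathbb S=\mathbb R/2\pi\mathbb Z$ and $0<\epsilon_0<1/2$. A normally attracting manifold $\mathcal T$ of~\eqref{eq:net} \emph{realizes $X$ with accuracy $\epsilon_0$} if the following hold. Some smooth map $(\theta,\xi)$, defined near $\mathcal T$, restricts to a diffeomorphism $\mathcal T\to\mathbb S\times M$. In these coordinates the flow on $\mathcal T$ is
\begin{equation}\label{eq:realize}
\begin{aligned}
\dot\theta&=\Omega+\gamma E_0(\theta,\xi),\\
\dot\xi&=\gamma\bigl(X(\xi)+E_1(\theta,\xi)\bigr),
\end{aligned}
\qquad \|(E_0,E_1)\|_{C^r}<\epsilon_0,
\end{equation}
with constants $0<\gamma<\Omega$. Finally, for one agent, labeled $1$, and some complex matrix $\mb W$,
\begin{equation}\label{eq:readout}
\|\mb W(\mb x_1-\mb x^*)-e^{\ii\theta}\xi\|<\epsilon_0\quad\text{on }\mathcal T.
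\end{equation}
Thus the flow of $X$ is visible as the envelope of one agent's estimation error. Some additional motion such as the phase $\theta$ is unavoidable, since $X$ may have many hyperbolic zeros and the network has only one equilibrium.

In what follows, $\mb L$ also stands for $\mb L\otimes\mb I_n$. The superscripts $\T$ and $\Hh$ denote the transpose and the conjugate transpose. The part of a stacked vector $\mb v$ with zero mean over the agents is $\mb v_\perp$. The closed ball of radius $R$ in $\mathbb C^d$ is $B_R$, and $\partial_z=\frac12(\nabla_{\re z}-\ii\nabla_{\im z})$. Smoothness is always meant in the real sense.

\section{Oscillatory Core and Mollified SCAD Units}
\label{sec:blocks}

For symmetric matrices $\mb H_i$ and $\mb H=\diag(\mb H_i)$, the \emph{linear network} is~\eqref{eq:net} with $\mb H\mb x$ in place of $\nabla f(\mb x)$. Its transfer matrix from $\bm\phi$ to $\mb x$ is $\mb T(s)^{-1}$, where
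\[
\begin{gathered}
\mb T(s)=\mb D(s)+\mb H,\\
\mb D(s)=(\delta s^2+\eta s)\mb I+\mb L+\mb C+\mb C/s .
\end{gathered}
\]
Its characteristic polynomial is a constant multiple of $s^{(N-1)n}\det\mb T(s)$.

\begin{lemma}\label{lem:hurwitz}
If $\mb H\succeq0$, all nonzero eigenvalues of the linear network have negative real part. If $\mb H\succ0$, the linear network is Hurwitz.
\end{lemma}

\begin{proof}
If $s\ne0$, $\mb T(s)\mb v=\mb 0$, and $\|\mb v\|=1$, then
\[
\delta s^3+\eta s^2+\mb v^\Hh(\mb H+\mb L+\mb C)\mb v\,s+\mb v^\Hh\mb C\mb v=0 .
\]
If $\mb v_\perp\ne\mb 0$, then $\mb v^\Hh\mb L\mb v>0$, and \textbf{(C3)} gives the Routh--Hurwitz inequality. Otherwise $\delta s^2+\eta s+\mb v^\Hh\mb H\mb v=0$. In both cases $\re s<0$. A zero eigenvalue requires a nonzero consensus vector annihilated by $\sum_i\mb H_i$.
\end{proof}

The first building block is a linear oscillator whose average Hessian is positive definite.

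\begin{lemma}\label{lem:core}
There is a finite $\ell^*>2\kappa$, depending only on $\mathcal G,a,\eta,\delta$, such that for each $\ell>\ell^*$ there are symmetric $n_0\times n_0$ matrices $\mb H_i$ with the following properties.
\begin{enumerate}
\item The matrices $\mb H_i+\kappa\mb I$ are admissible and have norms below $\ell$.
\item The linear network has simple eigenvalues $\pm\ii\Omega$ with $\Omega>0$, and its other eigenvalues have negative real part.
\item For a null vector $\mb v$ of $\mb T(\ii\Omega)$ and some agent, labeled $1$, the vectors $\re\mb v_1$ and $\im\mb v_1$ are linearly independent.
\end{enumerate}
If $\mathcal G$ is vertex-transitive, one can take
\begin{equation}\label{eq:lstar}
\ell^*=\frac{\eta\,\lambda_2^2}{\delta\min\{\kappa,\lambda_2\}}+2\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mb g_i^\T$ be the rows of a matrix whose columns form an orthonormal basis of the $\lambda_2$-eigenspace, rescaled by a common factor so that $\sum_i\|\mb g_i\|^2=N$. Then $\sum_i\mb g_i=\mb 0$. On a vertex-transitive graph the spectral projector has constant diagonal, so $\|\mb g_i\|=1$. Put
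\[
\mb H_i=\begin{bmatrix}\mu&\beta\mb g_i^\T\\ \beta\mb g_i&k\mb I\end{bmatrix},\qquad
k=\ell-2\kappa,\qquad \beta_0=\sqrt{\eta c},
\]
and split $\mb v_i=(u_i,\mb w_i)$ accordingly. In the transitive case $k>\eta c/\min\{\kappa,\lambda_2\}$. In general $k$ is taken sufficiently large. In both cases $\beta_0^2\|\mb g_i\|^2<k\kappa$.

\textbf{Step 1: no nonzero imaginary eigenvalue exists for $\mu=0$ and $0\le\beta\le\beta_0$.}
Suppose that $\mb T(\ii\Omega)\mb v=\mb 0$ with $\Omega\ne0$ and $\|\mb v\|=1$, and let $\varpi=\|\mb v_\perp\|^2$. The imaginary part of $\mb v^\Hh\mb T\mb v=0$ gives $\mb v^\Hh\mb C\mb v=\eta\Omega^2$. Hence $\varpi>0$ and $\eta\Omega^2\ge c\varpi$. By \textbf{(C3)},
\[
\re\mb v^\Hh\mb D\mb v=\mb v^\Hh\mb L\mb v+(\eta-\delta)\Omega^2\ge\lambda_2\varpi .
\]
The real and imaginary parts of $\mb D$ commute, and $\|\mb C\mb v\|^2\ge(\mb v^\Hh\mb C\mb v)^2/\varpi$. Therefore
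\begin{align*}
\|\mb D\mb v\|^2&\ge\|(\eta\Omega\mb I-\mb C/\Omega)\mb v\|^2
=\|\mb C\mb v\|^2/\Omega^2-\eta^2\Omega^2\\
&\ge\eta^2\Omega^2(1-\varpi)/\varpi\ge\eta c(1-\varpi).
\end{align*}
Now $\mb H\mb v=-\mb D\mb v$ and $\mb H_i^2-k\mb H_i=\beta^2\diag(\|\mb g_i\|^2,\mb g_i\mb g_i^\T)$. Evaluating $\mb v^\Hh(\mb H^2-k\mb H)\mb v$ in both ways yields
\begin{equation}\label{eq:key}
\eta c(1-\varpi)+k\lambda_2\varpi\le\eta c\sum_i\|\mb g_i\|^2\|\mb v_i\|^2 .
\end{equation}
In the transitive case the right side is $\eta c$, which contradicts $k\lambda_2>\eta c$.

On a general graph, \eqref{eq:key} gives $\varpi=O(1/k)$, and $\Omega^2=O(\varpi)$. Here and below the constants do not depend on $k$ or $\beta$. Summing the $\mb w$-equations gives
\[
(k+\ii\eta\Omega-\delta\Omega^2)\sum_i\mb w_i=-\beta\sum_i\mb g_iu_{\perp,i},
\]
so $\|\mb w\|=O(\sqrt\varpi)$. The $u$-equations give $\|\mb D\mb u_\perp\|=O(\|\mb w\|)$, while $\|\mb D\mb u_\perp\|\ge(c/|\Omega|-\eta|\Omega|)\|\mb u_\perp\|$. Thus $\|\mb u_\perp\|=O(\varpi)$, and the sum in~\eqref{eq:key} is at most $1+O(\varpi)$. Hence $k\lambda_2=O(1)$, which fails for large $k$.

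\textbf{Step 2: eigenvalues near zero.}
Let $\mb e$ and $\mb g$ be the unit vectors with blocks $(1,\mb 0)/\sqrt N$ and $(0,\mb g_i)/\sqrt N$. Then
\[
\mb T(s)\mb e=(\mu+\eta s+\delta s^2)\mb e+\beta\mb g .
\]
The space $\mb e^\perp$ is the sum of the consensus vectors with $\mb u=\mb 0$ and the zero-mean vectors. Let $\mb T_1$ be the compression of $\mb T$ to it. Multiplying the $(N-1)n_0$ zero-mean rows of $\mb T_1$ by $s$ gives an analytic matrix. At $s=0$ this matrix is block triangular with invertible diagonal blocks $k\mb I$ and $\mb C$, and it maps $\mb g$ to $c\mb g$. Consequently $\mb r=\mb T_1^{-1}\mb g$ is analytic near $s=0$, and $\mb r=(s/c)\mb g+O(s^2)$. Pairing $\mb T_1\mb r=\mb g$ with $\mb g$ gives
\[
(c/s)\,\mb g^\T\mb r=1-(k+\lambda_2+c)s/c+O(s^2).
\]
Near zero, the characteristic polynomial is thus a nonvanishing analytic multiple of the Schur complement
\begin{equation}\label{eq:chi}
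\begin{aligned}
\chi(s)&=\mu+\eta s+\delta s^2-\beta^2\mb g^\T\mb r\\
&=\mu+(\eta-\beta^2/c)s+\chi_2s^2+O(s^3),
\end{aligned}
\end{equation}
where $\chi_2=\delta+\beta^2(k+\lambda_2+c)/c^2>0$.

\textbf{Step 3: the oscillator.}
Let $\mu=0$ and increase $\beta$ from $0$ to $\beta_0$. By~\eqref{eq:chi}, zero is a simple eigenvalue for $\beta<\beta_0$ and a double eigenvalue at $\beta_0$. The other eigenvalues start in the open left half-plane by Lemma~\ref{lem:hurwitz}. By Step~1, all nonzero eigenvalues remain there, including at $\beta_0$.

The equations $\re\chi(\ii\Omega)=0$ and $\im\chi(\ii\Omega)/\Omega=0$ are analytic in $(\mu,\beta,\Omega^2)$. For small $\Omega>0$, the implicit function theorem solves them with
\[
\mu=\chi_2\Omega^2+O(\Omega^4)>0,\qquad \beta=\beta_0+O(\Omega^2).
\]
Only two eigenvalues are near zero, which proves item~2. The null vector is $\mb e-\beta\mb r=\mb e-\ii\Omega(\beta/c)\mb g+O(\Omega^2)$, so item~3 holds at any agent with $\mb g_i\ne\mb 0$. At $(\mu,\beta)=(0,\beta_0)$ we have $\mb H_i^2-k\mb H_i\prec k\kappa\mb I$, so the spectrum of $\mb H_i$ lies in $(-\kappa,k+\kappa)$. This persists for small $\Omega$. Since $\frac1N\sum_i\mb H_i=\diag(\mu,k\mb I)\succ0$, item~1 follows.
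\end{proof}

We call this linear network the \emph{core}. As $\mb T(s)$ is complex symmetric, $\mb v$ can be rescaled so that the residue of $\mb T(s)^{-1}$ at $\ii\Omega$ is $\mb v\mb v^\T$. In modal coordinates the forced core is then
\begin{equation}\label{eq:modal}
\begin{gathered}
\dot z=\ii\Omega z+\mb v^\T\bm\phi,\qquad \dot{\mb p}=\mb J\mb p+\mb J_1\bm\phi,\\
\mb x=2\re(z\mb v)+\mb J_2\mb p,
\end{gathered}
\end{equation}
with constant matrices and $\mb J$ Hurwitz. The appearance of $\mb v^\T$, and not $\mb v^\Hh$, is what will overcome the symmetry of the data.

The second building block supplies the nonlinearity. A \emph{unit} with stiffness $h>\kappa$ and operating point $\tau$ is the network with $n=1$, $\mb Q_i=h$, and $\mb x^*=\tau$. Its linearization has $\mb H=h_\tau\mb I$ with $h_\tau=h+q'(\tau)/N>0$, and is Hurwitz.

Apply the force $2\re(\zeta e^{\ii\Omega t})$ to agent~$1$ of the unit. By the implicit function theorem there is $\varrho_\tau>0$ such that, for $|\zeta|\le\varrho_\tau$, the unit has a unique small $2\pi/\Omega$-periodic response. This response is smooth in $\zeta$ and uniformly exponentially stable. By uniqueness, its deviation from equilibrium has the form $\mb U_\tau(\zeta e^{\ii\Omega t})$. Let $U_\tau$ be the component of $\mb U_\tau$ that gives the estimate of agent~$1$, and define the first harmonic
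\[
\Gamma_\tau(\zeta)=\frac1{2\pi}\int_0^{2\pi}e^{-\ii\theta}U_\tau(e^{\ii\theta}\zeta)\,d\theta .
\]
Since $\Gamma_\tau(e^{\ii\theta}\zeta)=e^{\ii\theta}\Gamma_\tau(\zeta)$, its Taylor series at zero has the form $\sum_{p\ge0}\Gamma_p(\tau)\zeta^{p+1}\bar\zeta^{\,p}$. The next lemma uses the flat edge of the mollified penalty.

\begin{lemma}\label{lem:unit}
There is $h\in(\kappa,\ell)$ such that none of the functions $\tau\mapsto\Gamma_p(\tau)$, $p\ge0$, vanishes identically.
\end{lemma}

\begin{proof}
Let $\mb G(h)$ be the first column of $(\mb D(\ii\Omega)+h\mb I)^{-1}$, and let $S_p(h)=\sum_iG_i^{p+2}\bar G_i^{\,p}$. These functions are real analytic for $h>0$, and $hG_1\to1$ and $h^{2p+2}S_p\to1$ as $h\to\infty$. They therefore have only countably many zeros. Choose $h$ so that $G_1$ and all $S_p$ are nonzero. Then $\Gamma_0(\tau_0)=G_1(h)\ne0$.

For $p\ge1$, regard the response as that of the linearized unit to the applied force and to the nonlinear remainder. The remainder has the Taylor series $-\sum_{j\ge2}q^{(j)}(\tau)x_i^j/(N\,j!)$, where $x_i$ is the deviation at agent $i$. Its coefficient of $\zeta^j\bar\zeta^{\,l}$ is passed to the response by the transfer matrix at $\ii(j-l)\Omega$. That matrix is finite and smooth in $h_\tau$, because the linearization is Hurwitz. The first-order response is $2\re(\zeta\mb G(h_\tau))$. Induction on the order and the symmetry of the transfer matrix now give
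\[
\Gamma_p(\tau)=-\frac{S_p(h_\tau)}{N\,p!\,(p+1)!}\,q^{(2p+1)}(\tau)+R_p .
\]
Here $R_p$ is a polynomial in $q''(\tau),\dots,q^{(2p)}(\tau)$ with no constant term, whose coefficients are smooth in $q'(\tau)$.

Suppose that $\Gamma_p\equiv0$. Near $\tau_0$, divide by $S_p(h_\tau)$ and take real parts. Then $q$ solves a smooth explicit differential equation of order $2p+1$, which the zero function also solves. All derivatives of $q$ vanish at $\tau_0$, so uniqueness forces $q=0$ on both sides of $\tau_0$. This is a contradiction.
\end{proof}

Fix this $h$. A function $\Phi:\mathbb C^d\to\mathbb C$ has \emph{weight two} if $\Phi(e^{\ii\theta}z)=e^{2\ii\theta}\Phi(z)$. The next proof extracts monomials by differentiating in the weights, an idea from neural network approximation~\cite{leshno1993,voigtlaender2023}.

\begin{lemma}\label{lem:dense}
For every smooth $\Phi$ of weight two, $\partial_z\Phi$ is a limit in $C^r(B_4)$ of fields
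\begin{equation}\label{eq:ridge}
\vartheta^{-1}\sum_{j=1}^J\bm\alpha_j\,\Gamma_{\tau_j}(\bm\alpha_j^\T z),
\end{equation}
where $\vartheta>0$, $\bm\alpha_j\in\mathbb C^d$, and $4\|\bm\alpha_j\|<\varrho_{\tau_j}$.
\end{lemma}

\begin{proof}
Terms may be repeated, so the closure $\mathcal V$ of these fields is a convex cone. Replacing every $\bm\alpha_j$ by $e^{\ii\theta}\bm\alpha_j$ multiplies~\eqref{eq:ridge} by $e^{2\ii\theta}$. Hence $\mathcal V$ is a closed complex linear space. Differentiate $t\bm\alpha\,\Gamma_\tau(t\bm\alpha^\T z)$ exactly $2p+2$ times in the real variable $t$ at $0$. By Lemma~\ref{lem:unit}, $\mathcal V$ contains
\[
(p+2)\,\bm\alpha(\bm\alpha^\T z)^{p+1}(\overline{\bm\alpha^\T z})^p
=\partial_z\bigl[(\bm\alpha^\T z)^{p+2}(\overline{\bm\alpha^\T z})^p\bigr]
\]
for all $\bm\alpha$ and $p$. Distinct monomials in $(\bm\alpha,\bar{\bm\alpha})$ are linearly independent. The bracketed functions therefore span all polynomials of bidegree $(p+2,p)$ in $(z,\bar z)$, and hence all polynomials of weight two. Finally, approximate $\Phi$ in $C^{r+1}(B_4)$ by polynomials $\Phi'$, and replace each by the average of $e^{-2\ii\theta}\Phi'(e^{\ii\theta}z)$ over $\theta$.
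\end{proof}

Although these fields are gradients in the Wirtinger sense, they can carry any dynamics. Let $\mathcal T_0=\{e^{\ii\theta}\xi:\theta\in\mathbb S,\ \xi\in M\}$.

\begin{lemma}\label{lem:model}
For either choice of sign, there is a smooth $\Phi$ of weight two such that $Z=\partial_z\Phi$ equals $\pm z$ near the origin, satisfies $Z(e^{\ii\theta}\xi)=e^{\ii\theta}X(\xi)$ on $\mathcal T_0$, and has $\mathcal T_0$ as a normally attracting manifold.
\end{lemma}

\begin{proof}
Every $z$ near $\mathcal T_0$ can be written uniquely and smoothly as $z=e^{\ii\theta}(\mathsf a+\ii\mathsf b)$, with real orthogonal vectors $\mathsf a,\mathsf b$ and with $\mathsf a$ near $M$. Indeed, $2\theta=\arg(z^\T z)$ and $M\cap(-M)=\emptyset$. Let $\xi$ be the point of $M$ nearest to $\mathsf a$. For $\Lambda>0$ put
\[
\Phi=e^{2\ii\theta}\Bigl[2\ii\,\mathsf b^\T X(\xi)+\Lambda\bigl(\|\mathsf b\|^2-\|\mathsf a-\xi\|^2\bigr)\Bigr].
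\]
Use rotation-invariant cutoffs to join this function to $\pm z^\T z/2$ near the origin.

The field $Z$ commutes with rotations, so it suffices to compute at $z=\xi_0+\mb u+\ii\mb w$ with $\xi_0\in M$ and small real $\mb u,\mb w$. To first order,
\[
\theta=\xi_0^\T\mb w,\qquad \mathsf b=(\mb I-\xi_0\xi_0^\T)\mb w,\qquad \mathsf a-\xi=\bm\Pi\mb u,
\]
where $\bm\Pi$ projects onto the normal space of $M$ in $\mathbb R^d$. Since $X(\xi_0)\perp\xi_0$, the linear part of $\Phi$ is $2\ii\,\mb w^\T X(\xi_0)$. Thus $Z(\xi_0)=X(\xi_0)$. The term containing $\Lambda$ contributes
\[
-\Lambda\bigl[\bm\Pi\mb u+\ii(\mb I-\xi_0\xi_0^\T)\mb w\bigr]
\]
to the linearization of $Z$. This is $-\Lambda$ times the orthogonal projection onto the normal space of $\mathcal T_0$. The normal variational flow is therefore $e^{-\Lambda t}$ times one that does not depend on $\Lambda$. The flow on $\mathcal T_0$ does not depend on $\Lambda$ either, so any large $\Lambda$ works.
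\end{proof}

\section{Attractor Analysis}
\label{sec:attractor}

We first assemble the blocks into an instance with the desired attractor, following the general plan of the realization method~\cite{polacik1991,vakulenko2000}. We then enlarge its basin.

\begin{proposition}\label{prop:local}
For every $\ell>\ell^*$, some admissible instance with $l_1<\ell$ has a manifold $\mathcal T$ that realizes $X$ with accuracy $\epsilon_0$. The rate $\nu_\parallel$ of $\mathcal T$ can be made arbitrarily small. The equilibrium is hyperbolic and can be chosen stable or unstable.
\end{proposition}

\begin{proof}
Take $Z$ from Lemma~\ref{lem:model} and a field~\eqref{eq:ridge} within $\epsilon'$ of $Z$ in $C^r(B_4)$. We choose $\epsilon'$ small, then a coupling $\sigma>0$ small, and finally an integer $K$ large.

\textbf{Step 1: the data.}
By item~3 of Lemma~\ref{lem:core}, there are \emph{real} vectors $\mb a_j$ with $(\mb I_d\otimes\mb v_1)^\T\mb a_j=\bm\alpha_j$. Let $\mb B_1=[\mb a_1,\dots,\mb a_J]$, and let $\mb B_i=\mb 0$ for $i\ne1$. With $\mb o=\mb 1_K/\sqrt K$, define
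\begin{gather*}
\mb R_i=\mb o\mb o^\T\otimes\mb I_d\otimes(\mb H_i+\kappa\mb I)+h(\mb I-\mb o\mb o^\T)\otimes\mb I_{dn_0},\\
\mb Q_i=\begin{bmatrix}\mb R_i&-\sigma\,\mb o\otimes\mb B_i\\-\sigma\,\mb o^\T\otimes\mb B_i^\T&h\mb I_J\end{bmatrix}.
\end{gather*}
The entries of $\mb x^*$ are $(a+1)\lambda/2$ in the first block and $\tau_1,\dots,\tau_J$ in the second. For small $\sigma$, uniformly in $K$, the instance is admissible and $l_1<\ell$.

Write the deviation of the first block from equilibrium as $\sigma^{-1}\mb o\otimes\mb w_i+\mb w_i'$, with $(\mb o^\T\otimes\mb I)\mb w_i'=\mb 0$, and split the velocities and dual variables in the same way. Suppose that the entries of this block lie in the concave interval. Then the penalty contributes exactly $-\kappa\mb I$ to its equations. The part $\mb w'$ solves a decoupled linear network with $\mb H=(h-\kappa)\mb I$, which is Hurwitz. The part $\mb w$ solves $d$ copies of the core, forced at agent~$1$ by $\sigma^2\sum_j\mb a_ju_j$. Here $u_j$ is the deviation of the $j$th unit at agent~$1$. By~\eqref{eq:modal}, with $z\in\mathbb C^d$ and suitably enlarged constant matrices,
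\begin{equation}\label{eq:reduced}
\dot z=\ii\Omega z+\sigma^2\sum_j\bm\alpha_ju_j,\qquad
\dot{\mb p}=\mb J\mb p+\sigma^2\mb J_3\mb u .
\end{equation}
The $j$th unit is driven at agent~$1$ by $\mb a_j^\T\mb w_1$, which equals $2\re(\bm\alpha_j^\T z)$ plus a linear function of $\mb p$. This reduced system does not involve $K$.

\textbf{Step 2: elimination of the stable variables.}
Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Multiply the sum in~\eqref{eq:reduced} and the inputs $2\re(\bm\alpha_j^\T z)$ by $\psi(\|z\|)$. The system then extends smoothly to $z$ in the sphere $\mathbb C^d\cup\{\infty\}$.

At $\sigma=0$ it has an invariant graph $\mathcal W_0$ over this sphere, given by $\mb p=\mb 0$ and the unit states $\mb U_{\tau_j}(\psi(\|z\|)\bm\alpha_j^\T z)$. The flow on $\mathcal W_0$ is a rotation. The normal variational equation is triangular, with uniformly exponentially stable diagonal blocks. By Lemma~\ref{lem:persist}, the graph persists as $\mathcal W_\sigma$, with normal rate bounded away from zero. Over $B_3$, the flow on $\mathcal W_\sigma$ is
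\[
\dot z=\ii\Omega z+\sigma^2Y_\sigma(z),
\]
where $Y_\sigma\to Y_0=\sum_j\bm\alpha_jU_{\tau_j}(\bm\alpha_j^\T z)$ in $C^r$ as $\sigma\to0$.

\textbf{Step 3: averaging.}
The mean of $e^{-\ii\theta}Y_0(e^{\ii\theta}z)$ over $\theta$ is $\bar Y(z)=\sum_j\bm\alpha_j\Gamma_{\tau_j}(\bm\alpha_j^\T z)$. The smooth map
\[
V(z)=\frac1{2\pi\Omega}\int_0^{2\pi}\theta\bigl[e^{-\ii\theta}Y_0(e^{\ii\theta}z)-\bar Y(z)\bigr]d\theta
\]
satisfies $DV(z)[\ii\Omega z]-\ii\Omega V=Y_0-\bar Y$, by integration by parts. Substitute $z=\tilde z+\sigma^2V(\tilde z)$ and use the slow time $t'=\gamma t$ with $\gamma=\sigma^2\vartheta$. For small $\sigma$ this gives
\begin{equation}\label{eq:avg}
\frac{d\tilde z}{dt'}=\ii\frac\Omega\gamma\tilde z+Z(\tilde z)+E(\tilde z),\qquad\|E\|_{C^r(B_2)}<2\epsilon' .
\end{equation}

Choose $\sigma$ so that $\Omega/\gamma$ is a positive multiple of $2\pi$. Passing to the rotating frame removes the first term of~\eqref{eq:avg}. It leaves $Z$, the size of $E$, and the time-one map unchanged. Near $\mathcal T_0$, that map is therefore $C^r$-close to the time-one map of $Z$ when $\epsilon'$ is small, uniformly in $\sigma$. Lemma~\ref{lem:persist} gives it a normally attracting manifold $\mathcal T$ close to $\mathcal T_0$. For $0\le t'\le1$, the image of $\mathcal T$ under the flow is invariant under the time-one map and stays near $\mathcal T_0$. By maximality it lies in $\mathcal T$. Thus $\mathcal T$ is invariant under the flow.

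Use the map $\tilde z\mapsto(\theta,\xi)$ of Lemma~\ref{lem:model} as coordinates on $\mathcal T$. It sends the field $\ii\tilde z$ exactly to $\partial_\theta$, so the large term of~\eqref{eq:avg} produces no error. On $\mathcal T_0$ it sends $Z$ to $(0,X)$. This proves~\eqref{eq:realize} for small $\epsilon'$.

\textbf{Step 4: return to the network.}
The variable $\mb w$ is bounded on $\mathcal T$. Choose $K$ so large that the deviations $\mb w/(\sigma\sqrt K)$ keep the first block inside the concave interval. The reduced equations are then exact near $\mathcal T$ and near the equilibrium. The tangential rate of $\mathcal T$ is $O(\gamma)$, while the directions transverse to $\mathcal W_\sigma$ and the part $\mb w'$ contract at rates bounded away from zero. The nesting rule shows that $\mathcal T$ is normally attracting in the full network.

On $\mathcal T$ we have $\mb w_1=2\re(z\otimes\mb v_1)+o(1)$ as $\sigma\to0$. By item~3 of Lemma~\ref{lem:core}, some complex row vector maps $\mb v_1$ to $1$ and $\bar{\mb v}_1$ to $0$. Applying it to each of the $d$ copies gives~\eqref{eq:readout}.

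Finally, the equilibrium lies in $\mathcal W_\sigma$ by maximality, at $\tilde z=0$. The linearization of~\eqref{eq:avg} there is a skew-symmetric map plus $\pm\mb I+O(\epsilon')$. The sign in Lemma~\ref{lem:model} thus decides its stability.
\end{proof}

To enlarge the basin, we use the transients of a few very large coefficients as a control signal. Let $e_h$ solve
\[
\delta\ddot e+\eta\dot e+he=0,\qquad e(0)=1,\quad\dot e(0)=0 .
\]

\begin{lemma}\label{lem:transient}
For every interval $I\subset(0,\infty)$ of positive length, the functions $e_h$ with $h\in I$ span a uniformly dense subspace of the continuous functions on $[0,\infty)$ that vanish at infinity.
\end{lemma}

\begin{proof}
Let a finite signed measure $\mathsf m$ annihilate these functions. The map $h\mapsto\int e_h\,d\mathsf m$ is analytic on $(0,\infty)$, since $e_h$ decays exponentially and uniformly for complex $h$ near any positive number. It therefore vanishes for all $h>0$. With $b=\eta/(2\delta)$ and $h=\delta(b^2+w^2)$, $w\in\mathbb R$,
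\[
e_h(t)=e^{-bt}\Bigl(\cos wt+b\int_0^t\cos ws\,ds\Bigr).
\]
Put $\tilde{\mathsf m}=e^{-bt}\mathsf m$ and $\Psi(s)=\tilde{\mathsf m}((s,\infty))$. By Fubini's theorem, the finite measure $\tilde{\mathsf m}+b\Psi(s)\,ds$ has zero cosine transform, so it is zero. Hence $\Psi'=b\Psi$. Since $\Psi\to0$ at infinity, $\Psi=0$, and then $\mathsf m=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\mathcal G$ and $\bm\Theta$ satisfying \textbf{(C1)}--\textbf{(C3)}, and let $\ell>\ell^*$. Let $X$ be a smooth vector field on a closed manifold, and let $r\ge1$, $\epsilon_0\in(0,1/2)$, and $R>0$. Then there are a dimension $n$ and noiseless data $(\mb A_i,\mb b_i)$ such that:
\begin{enumerate}
\item The instance is admissible, so $F$ is strongly convex, and $l_1<\ell$.
\item The network has a normally attracting manifold that realizes $X$ with accuracy $\epsilon_0$.
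\item This manifold attracts every trajectory of~\eqref{eq:source} whose initial entries all lie in $[-R,R]$.
\item The unique equilibrium is hyperbolic, and it is stable or unstable as prescribed.
\end{enumerate}
Items 1--4 remain true for all sufficiently close data and hyperparameters.
\end{theorem}

\begin{proof}
Fix a compact interval $I\subset(\kappa,\ell)$ of positive length. The scalar linear networks with $\mb H=h\mb I$, $h\in I$, have a common decay rate $\nu_0>0$. Take an instance from Proposition~\ref{prop:local} with $r\nu_\parallel<\nu_0$. Let $\mathcal K$ be a compact neighborhood of the set of its states that come from initial entries in $[-R,R]$.

\textbf{Step 1: one force steers all of $\mathcal K$ into the basin of $\mathcal T$.}
First apply the constant force $\bm\phi_i=\Xi_0\mb Q_i\mb 1_n$. The linear network with $\mb H_i=\mb Q_i$ is Hurwitz, and the remaining terms of $\nabla f$ are bounded. After a common finite time, every trajectory from $\mathcal K$ therefore keeps $\mb x$ within a distance of $\Xi_0\mb 1$ that does not depend on $\Xi_0$. For large $\Xi_0$, all entries of $\mb x$ then exceed $\tau_0$. The dynamics are affine there, so these trajectories converge uniformly to a single state.

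Any state can be steered to any other in unit time. To do so, choose a smooth path $\mb x(t)$ with the required end positions, end velocities, and value of $\int_0^1\mb C\mb x\,dt$, and read $\bm\phi$ from~\eqref{eq:net}. Steer the limit state to a point of $\mathcal T$. The same force takes all nearby states into the basin, which is open. Concatenate the two forces and smooth the jumps. This gives a continuous, compactly supported force $\bm\phi^0$ that takes all of $\mathcal K$ into the basin.

\textbf{Step 2: approximation of the force.}
By Lemma~\ref{lem:transient}, $\bm\phi^0$ can be approximated uniformly on $[0,\infty)$ by a finite sum
\begin{equation}\label{eq:force}
\bm\phi_i(t)=\sum_j\mb c_{ij}\,e_{h_j}(t),\qquad h_j\in I.
\end{equation}
For a close enough approximation, all trajectories from $\mathcal K$ are close to $\mathcal T$ at a common time beyond the support of $\bm\phi^0$. By exponential stability, over each later interval of a suitable fixed length their distance to $\mathcal T$ is halved, up to a constant times the supremum of $\|\bm\phi\|$ on that interval. Since $\bm\phi$ is small there and tends to zero, these trajectories converge to $\mathcal T$, uniformly on $\mathcal K$.

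\textbf{Step 3: the data generate the force.}
Let $\mb E_i$ have the columns $\mb c_{ij}$. For large $\Xi$, consider the enlarged instance with Gram matrices
\[
\begin{bmatrix}\mb Q_i&\Xi^{-1}\mb E_i\\ \Xi^{-1}\mb E_i^\T&\diag(h_j)\end{bmatrix}
\]
and minimizer $(\mb x^*,\Xi\mb 1)$. It satisfies item~1. Use deviations from equilibrium as coordinates, and divide those of the new block by $\Xi$. Denote the scaled estimates by $\hat{\mb x}_i$. The old block obeys its former equations with the force $-\mb E_i\hat{\mb x}_i$. The new block obeys the linear networks with $\mb H=h_j\mb I$, with the force
\[
-\Xi^{-2}\mb E_i^\T(\mb x_i-\mb x^*)-(N\Xi)^{-1}q(\Xi\mb 1+\Xi\hat{\mb x}_i),
\]
where $q$ acts entrywise. As $\Xi\to\infty$, this force tends to zero uniformly on compact sets. Where $\|\hat{\mb x}\|_\infty<1/2$ it does so in $C^r$, because its last term is then zero.

In the limit system, $\mathcal T\times\{\mb 0\}$ is normally attracting by the nesting rule. By~\eqref{eq:data}, the equilibrium value of $\mb y$ tends to the old one, padded with zeros. For the initial states of item~3, the old block thus starts in $\mathcal K$ once $\Xi$ is large. The scaled new block starts uniformly close to position $-\mb 1$, with zero velocity and zero dual variable. From that point the limit system has $\hat x_{ij}=-e_{h_j}(t)$, which produces exactly the force~\eqref{eq:force}.

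By Step~2, the limit trajectories lie well inside the neighborhood $\mathcal U$ of Lemma~\ref{lem:persist} at a common finite time. By Gronwall's inequality, so do the true trajectories for large $\Xi$. Lemma~\ref{lem:persist} now gives items~2 and~3, since~\eqref{eq:realize} and~\eqref{eq:readout} are strict inequalities. Item~4 persists by hyperbolicity. The same finite-time and persistence argument applies to small changes of the data and of $\bm\Theta$.
\end{proof}

Taking $M$ to be a point gives a limit cycle that captures the whole box. Chaotic behavior is obtained as follows.

\begin{corollary}\label{cor:chaos}
For every $p\ge1$, the instance in Theorem~\ref{thm:main} can be chosen so that every trajectory on the attractor has a $p$-dimensional space of exponentially growing tangent vectors. This holds on an open set of data.
\end{corollary}

\begin{proof}
Let $X$ be the suspension of a hyperbolic toral automorphism with $p$ expanding directions. For large $T$, the time-$T$ map of $(0,X)$ on $\mathbb S\times M$ strictly preserves and uniformly expands a field of cones around the unstable bundle. The cones can be taken independent of $\theta$, and the property is $C^1$-open. By~\eqref{eq:realize}, the time-$T/\gamma$ map on the attractor is $C^1$-close to this map, up to a translation of $\theta$, when $\epsilon_0$ is small.
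\end{proof}

\begin{remark}
The failure is caused by distributing the problem. With one agent, \eqref{eq:source} is a damped heavy-ball system, which converges on every admissible instance. Sparsity does not help. Before Step~1 of the last theorem, one may append any number of decoupled units with operating point $0$. Their decay rate does not depend on $\sigma$, so the proof is unchanged, and the minimizer has that many zero entries.
\end{remark}

\begin{remark}
Momentum is not the cause either. Theorem~\ref{thm:main} also holds, with the same $\ell^*$, for the proportional--integral flow $\eta\dot{\mb x}=-\nabla f(\mb x)-\mb L\mb x-\mb y$, $\dot{\mb y}=\mb C\mb x$, whose case $\eta=\delta=1$ is that of~\cite{wang2010}. Here $\mb D(s)=\eta s\mb I+\mb L+\mb C/s$. The cubic in Lemma~\ref{lem:hurwitz} becomes a quadratic, and $\chi_2=\beta^2(k+\lambda_2)/c^2$ is still positive at $\beta_0$. In Lemma~\ref{lem:transient}, $e_h=e^{-ht/\eta}$, and uniqueness of the Laplace transform applies. The rest of the proof is the same.
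\end{remark}

To judge the constant~\eqref{eq:lstar}, we record a converse. Its proof is a sector argument of the classical type found in~\cite{leonov1996}.

\begin{proposition}\label{prop:sharp}
Let $k=\eta c/\kappa-2\kappa$, and suppose that $\eta\ge2\delta$ and $2\eta c/\lambda_2\le k\le\eta^2/\delta$. If an admissible instance satisfies
\[
l_1\le\eta c/\kappa-\kappa-l_\varepsilon/N,
\]
then every trajectory converges to the equilibrium.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:hurwitz} and the boundedness of $q$, each trajectory is bounded, and so are its derivatives. Write $u\simeq w$ if $\int_0^t(u-w)$ is bounded in $t$. Put $\mb K=\mb L+\mb C$ and
\[
\mb d=\nabla^2f(\mb x)\dot{\mb x}=-(\delta\mb x^{(3)}+\mb K\dot{\mb x})-(\eta\ddot{\mb x}+\mb C\mb x).
\]
Since $-\kappa\mb I\preceq\nabla^2f\preceq(k+\kappa)\mb I$ and $\kappa(k+\kappa)=\eta c-\kappa^2$,
\[
S:=\|\mb d\|^2-k\,\mb d^\T\dot{\mb x}-(\eta c-\kappa^2)\|\dot{\mb x}\|^2\le0 .
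\]
Pairing~\eqref{eq:net} with $\dot{\mb x}$ gives $\eta\|\dot{\mb x}\|^2\simeq\mb x^\T\mb C\mb x$. Integration by parts then yields
\begin{align*}
S\simeq{}&\kappa^2\|\dot{\mb x}\|^2+\|\delta\mb x^{(3)}+\mb K\dot{\mb x}\|^2+(\eta^2-k\delta)\|\ddot{\mb x}\|^2\\
&+\dot{\mb x}^\T(k\mb K-2\eta\mb C)\dot{\mb x}+\mb x^\T\mb C(\mb C-c\mb I)\mb x .
\end{align*}
Split the last three terms along the eigenspaces of $\mb L$. On the kernel they are nonnegative. Let $\mb u$ be the component of $\mb x$ for an eigenvalue $\lambda_j>0$, and put $c_j=\lambda_j^2/\delta$ and $\eta_0=\eta-k\delta/\eta\in[0,\eta]$. Then
\begin{align*}
\eta\eta_0\|\ddot{\mb u}\|^2+c_j(c_j-c)\|\mb u\|^2&\ge-2\eta_0(c_j-c)\,\ddot{\mb u}^\T\mb u\\
&\simeq2\eta_0(c_j-c)\|\dot{\mb u}\|^2 .
\end{align*}
The resulting coefficient of $\|\dot{\mb u}\|^2$ is at least
\[
k\lambda_2-2\eta c+kc_j(1-2\delta/\eta)\ge0 .
\]
Hence $\int_0^\infty\|\dot{\mb x}\|^2<\infty$, and $\dot{\mb x}\to\mb 0$ by Barbalat's lemma. The limit set is invariant and has $\dot{\mb x}=\mb 0$, so it is the equilibrium.
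\end{proof}

\begin{remark}
If $\lambda_2>2\kappa$, the conditions on $k$ and $\eta$ in Proposition~\ref{prop:sharp} hold for all large $\eta$. On a vertex-transitive graph, the network then passes from global convergence to universality at
\[
l_1=N(a-1)\,\eta\,\lambda_2^2\,\epsilon_2/\epsilon_1+O(1).
\]
The undecided window has width $3\kappa+l_\varepsilon/N$, which does not depend on $\eta$.
\end{remark}

\section{Consequences for the Bilevel PSO Search}
\label{sec:outer}

The outer layer of~\cite{source} searches a compact domain $\mathcal D$ of hyperparameters. It keeps a particle when
\begin{equation}\label{eq:test}
\eta>\|\mb L\|/\epsilon_2+l_1+l_\varepsilon/N .
\end{equation}
On a ring of even length $\|\mb L\|=4$, so the test requires $\eta>4/\epsilon_2$. Theorem~\ref{thm:main} adapts the data to one $\bm\Theta$, and one might hope that the swarm would move to a better one. The next theorem shows that there may be none.

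\begin{theorem}\label{thm:outer}
Let $\mathcal D$ be a compact set of hyperparameters on which \textbf{(C2)}, \textbf{(C3)}, and $\eta>4/\epsilon_2$ hold. On every sufficiently long ring, and for all $X,r,\epsilon_0,R$, there is one noiseless instance such that for every $\bm\Theta\in\mathcal D$:
\begin{enumerate}
\item The test~\eqref{eq:test} is satisfied.
\item From every initial state with entries in $[-R,R]$, a block of coordinates approaches a manifold that realizes $X$ with accuracy $\epsilon_0$, and the estimate $\mb x_1(t)$ does not converge.
\end{enumerate}
If $a$ is constant on $\mathcal D$, then $F$ is strongly convex for every $\bm\Theta\in\mathcal D$.
\end{theorem}

\begin{proof}
Let $\ell=\frac12\min_{\mathcal D}(\eta-4/\epsilon_2)$. On a ring, $\|\mb L\|\le4$ and $\lambda_2\le4\pi^2/N^2$. By~\eqref{eq:lstar}, both $\ell^*$ and $l_\varepsilon/N$ are $O(1/N)$, uniformly on $\mathcal D$. Take $N$ so large that both are below $\ell$.

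For each $\bm\Theta\in\mathcal D$, Theorem~\ref{thm:main} gives an instance with $l_1<\ell$ that works on a neighborhood of $\bm\Theta$. Choose a finite subcover, and form the block-diagonal sum of the corresponding instances. It has $l_1<\ell$, which proves item~1. The penalty is separable, so the blocks evolve independently. For each $\bm\Theta$, at least one block approaches its manifold $\mathcal T$.

On $\mathcal T$ the phase increases at a rate of at least $\Omega/2$, and $\xi_1>1/2>\epsilon_0$. By~\eqref{eq:readout}, the real part of the first entry of $\mb W(\mb x_1-\mb x^*)$ takes both signs along every orbit in $\mathcal T$. The limit set of the block contains such an orbit, so $\mb x_1(t)$ does not converge. Finally, admissibility depends on $\bm\Theta$ only through $a$.
\end{proof}

\begin{remark}
These results do not contradict the local convergence theorem of~\cite{source}. That theorem concerns minimizers whose nonzero entries exceed $a\lambda$ in magnitude, initial states near them, and $\epsilon_1$ below an unspecified threshold that depends on the instance. Theorem~\ref{thm:outer} shows that the computable test~\eqref{eq:test} cannot stand in for those hypotheses.
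\end{remark}

\section{Illustrative Examples}
\label{sec:example}

The values below are evaluations of the formulas above. No simulation is involved.

For two agents, $\lambda_2=2$, and~\eqref{eq:lstar} becomes
\[
\ell^*=8(a-1)\,\eta\,\epsilon_2/\epsilon_1+1/(a-1).
\]
On this graph, and on the five-agent ring used in~\cite{source}, $\ell^*$ exceeds $\eta$ whenever $\epsilon_1\le\epsilon_2$. The test~\eqref{eq:test} therefore rejects our instances there.

Now take a ring of $50$ agents with
\[
\bm\Theta=(\epsilon_1,\epsilon_2,\eta,\lambda,a,\varepsilon)=(0.1,\,1,\,10,\,1,\,3.7,\,0.1).
\]
Then $\kappa=1/135$, $\lambda_2\approx0.01577$, $\eta c/\kappa\approx3.358$, and $l_\varepsilon/N\approx0.331$. The conditions on $k$ and $\eta$ in Proposition~\ref{prop:sharp} hold, so every admissible instance with $l_1\le3.01$ converges globally. By Theorem~\ref{thm:main}, the admissible instances with $l_1<3.38$ already realize every flow. The test~\eqref{eq:test} accepts every instance with $l_1\le5.66$.

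\section{Conclusion}
\label{sec:conclusion}

This paper showed that least-squares data alone can impose any smooth flow, up to a small error and a rotating phase, on the distributed SCAD network. The objective can be strongly convex, and the resulting attractor can capture any prescribed box of initial states. The construction uses both exact pieces of the mollified penalty: the concave interval carries a linear oscillator, and the edge of the flat region supplies nonlinear terms of every order. On long rings, neither the stability test nor the outer search excludes this behavior. The proof gives no useful bound on the dimension $n$, and it does not address how often such attractors occur for random sensing matrices.

\begin{thebibliography}{99}

\bibitem{wang2010} J. Wang and N. Elia, ``Control approach to distributed optimization,'' in \emph{Proc. 48th Allerton Conf.}, 2010.

\bibitem{kia2015} S. S. Kia, J. Cort\'es, and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.

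\bibitem{xia2025} Z. Xia, Y. Liu, K. I. Kou, J. Lu, and W. Gui, ``Momentum-based multiagent approaches to distributed nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, pp. 3331--3338, 2025.

\bibitem{li2026diss} W. Li, P. J. Antsaklis, and H. Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196, 2026.

\bibitem{source} J. Li, Q. Guo, and D. Meng, ``A bilevel neurodynamic approach for distributed SCAD-regularized sparse least squares,'' arXiv:2611.07618, 2026.

\bibitem{fan2001} J. Fan and R. Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{J. Amer. Statist. Assoc.}, vol. 96, 2001.

\bibitem{hong2022} M. Hong, S. Zeng, J. Zhang, and H. Sun, ``On the divergence of decentralized non-convex optimization,'' arXiv:2006.11662, 2020.

\bibitem{zhang2020} J. Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol. 30, 2020.

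\bibitem{smale1976} S. Smale, ``A mathematical model of two cells via Turing's equation,'' in \emph{The Hopf Bifurcation and Its Applications}. Springer, 1976.

\bibitem{nijholt2023} E. Nijholt, T. Pereira, F. C. Queiroz, and D. Turaev, ``Chaotic behavior in diffusively coupled systems,'' \emph{Commun. Math. Phys.}, 2023, arXiv:2308.10472.

\bibitem{polacik1991} P. Pol\'a\v{c}ik, ``Complicated dynamics in scalar semilinear parabolic equations in higher space dimension,'' \emph{J. Differential Equations}, vol. 89, 1991.

\bibitem{vakulenko2000} S. A. Vakulenko, ``Dissipative systems generating any structurally stable chaos,'' \emph{Adv. Differential Equations}, vol. 5, 2000.

\bibitem{vakulenko2011} S. Vakulenko and O. Radulescu, ``Flexible and robust patterning by centralized gene networks,'' arXiv:1110.4724, 2011.

\bibitem{andrade2021} G. P. Andrade, R. Frongillo, and G. Piliouras, ``Learning in matrix games can be arbitrarily complex,'' in \emph{Proc. COLT}, 2021, arXiv:2103.03405.

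\bibitem{fenichel1971} N. Fenichel, ``Persistence and smoothness of invariant manifolds for flows,'' \emph{Indiana Univ. Math. J.}, vol. 21, 1971.

\bibitem{hps1977} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math., vol. 583. Springer, 1977.

\bibitem{leshno1993} M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol. 6, 1993.

\bibitem{voigtlaender2023} F. Voigtlaender, ``The universal approximation theorem for complex-valued neural networks,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 64, 2023.

\bibitem{leonov1996} G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, \emph{Frequency-Domain Methods for Nonlinear Analysis}. World Scientific, 1996.

\end{thebibliography}

\end{document}
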